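# The Factor-Two Barrier for Sinkhorn Momentum without a Safeguard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum can speed up the Sinkhorn algorithm considerably, but it is normally protected by a descent test or a restart. We determine how much speedup is possible without such protection. The momentum iteration inside Chen and Xu's Acc-Sinkhorn converges on every entropic transport problem, from every initial state, if and only if its parameter satisfies $\gamma\ge 1/8$. For Nesterov extrapolation of the Sinkhorn map, the exact threshold is momentum $1/2$. At both thresholds, slow modes decay twice as fast as under Sinkhorn. No linear multistep scheme, of any memory length, does better: a larger speedup forces either failure at zero cost or an attracting cycle on an almost perfectly conditioned problem. Convergence follows from a Lyapunov function built from the total mass of the extrapolated plans. The cycles are travelling waves of a max-plus Sinkhorn map.

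## 1. Introduction

Entropy-regularized optimal transport is usually solved by the Sinkhorn algorithm [5, 17], which converges from every starting point but slows down at small regularization. Its accelerated variants typically come with a descent test, a restart, or a warm start. This paper asks at what speed such a device becomes necessary.

An *instance* consists of positive probability vectors $a\in\mathbb R^n$ and $b\in\mathbb R^m$, a finite cost matrix $C$, and $\varepsilon>0$. The problem is

$$
\min\Big\{\langle C,P\rangle+\varepsilon\sum_{i,j}P_{ij}(\log P_{ij}-1):\ P\ge0,\ P\mathbf 1=a,\ P^\top\mathbf 1=b\Big\}.
$$

Let $S$ denote one Sinkhorn sweep, acting on the column potential. Chen and Xu [3] base Acc-Sinkhorn on the iteration

$$
x_{k+1}=\frac{\alpha y_k+S(x_k)}{1+\alpha},\qquad
y_{k+1}=\frac{\alpha y_k+(\alpha^2-2)x_{k+1}+2S(x_{k+1})}{\alpha(1+\alpha)},\qquad \alpha=\sqrt{2\gamma}.
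\tag{1.1}
$$

They prove that the solution is locally attracting for every $\gamma>0$. If $1-\mu_\star$ is Sinkhorn's local convergence factor and $\gamma\le\mu_\star$, the local factor of (1.1) is at most $(1+\sqrt{2\gamma})^{-1}$. Their global theorem uses a descent test with restarts, and some of their runs diverge when the test is removed. For which $\gamma$ is the test needed, and could a different momentum formula do without it?

Earlier work gives partial information. Thibault et al. [18] overrelax both potentials, report that this can fail, and add a Lyapunov safeguard. Lehmann et al. [13] need no safeguard when the relaxation parameter is below $2/(1+\Lambda)$, where $\Lambda$ is the Birkhoff contraction ratio of the kernel. That range gives no improvement uniform over instances. Gao et al. [8] obtain acceleration from a warm start. The theory of inertial fixed-point iterations [2, 15] assumes nonexpansiveness in a Hilbert space, whereas Sinkhorn's contraction property is in the oscillation norm [7].

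The closest negative result we know is the construction of attracting cycles for Bregman Douglas–Rachford splitting [19], one particular method that can be read as annealed Sinkhorn with momentum [4]. For smooth strongly convex minimization, cycles of the heavy-ball method appear in [9, 14], and we borrow from [9] the idea of seeking cyclically symmetric orbits. In that setting Nesterov's method [16] still accelerates. Momentum can also destabilize value iteration [10], through complex eigenvalues that the Sinkhorn Jacobian does not have. The lower bounds in [1, 6] concern general relatively smooth functions rather than transport duals.

We call a scheme *universally convergent* if it converges on every instance from all initial data. Its *speedup* is $\kappa$ if a slow error mode, which Sinkhorn multiplies by $1-\lambda$, is multiplied by $1-\kappa\lambda+O(\lambda^2)$. We prove the following.

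1. **An exact threshold.** A two-parameter momentum family, containing (1.1) and Nesterov extrapolation, is universally convergent exactly when $\kappa\le2$ (Corollary 4.4). For (1.1) this means $\gamma\ge1/8$. Linearization cannot detect this threshold, since (1.1) is locally stable for all $\gamma$.

2. **A barrier for all multistep schemes.** Every universally convergent linear multistep scheme built on $S$ has $\kappa\le2$ (Theorem 4.1 and Corollary 4.4). Even with coefficients tuned to a given $\mu$, its worst local factor over instances with $\mu_\star\ge\mu$ exceeds $1-4\mu$ (Corollary 4.5). This excludes square-root acceleration.

3. **Failure from the usual start.** Beyond the threshold, convergence can fail from $x_0=0$ with no initial momentum. This also holds for Nesterov's schedule $k/(k+3)$ (Theorem 4.7).

Section 2 introduces the schemes. Section 3 proves convergence up to speedup two, and Section 4 constructs cycles beyond it. Appendix A treats the cold start.

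## 2. Sinkhorn map and multistep schemes

Exponentials, logarithms, and quotients of vectors are taken entrywise.

### 2.1. Reduced dual

We use the row-reduced formulation of [3]; see also [12]. With $K=e^{-C/\varepsilon}$, set

$$
\rho_i(x)=\log\sum_jK_{ij}e^{x_j},\qquad P_{ij}(x)=a_iK_{ij}e^{x_j-\rho_i(x)},\qquad c(x)=P(x)^\top\mathbf 1 .
$$

The reduced dual $f(x)=\langle a,\rho(x)\rangle-\langle b,x\rangle$ is convex, and $\nabla f=c-b$. The Sinkhorn direction is $g(x)=\log(c(x)/b)$, and $S(x)=x-g(x)$. Explicitly,

$$
S_j(x)=\log b_j-\log\sum_ia_iK_{ij}e^{-\rho_i(x)},\qquad
DS=\operatorname{diag}(c)^{-1}P^\top\operatorname{diag}(a)^{-1}P .
\tag{2.1}
$$

Since $S(x+t\mathbf 1)=S(x)+t\mathbf 1$, all our iterations descend to $\mathbb R^m/\mathbb R\mathbf 1$. Convergence and periodicity always refer to this quotient, so we omit the mean-zero projection used in [3].

We need three standard facts on the quotient. The function $f$ is coercive and has a unique minimizer $x^\star$. The map $S$ is a strict contraction for $\|x\|_{\rm osc}=\max x-\min x$ [7]. The eigenvalues of $I-DS(x^\star)=\operatorname{diag}(b)^{-1}\nabla^2f(x^\star)$ lie in $(0,1]$ [3, 11]. The smallest of them is $\mu_\star$.

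### 2.2. Transfer function and speedup

A *linear multistep scheme* is an iteration with fixed real coefficients,

$$
x_{k+1}=\sum_{j=0}^{d}\big(\sigma_jx_{k-j}+\tau_jS(x_{k-j})\big),\qquad \sum_{j=0}^d(\sigma_j+\tau_j)=1,
\tag{2.2}
$$

and arbitrary initial data $x_0,\dots,x_d$. If $C=0$, then $S$ is constant on the quotient, and the errors obey $e_{k+1}=\sum_j\sigma_je_{k-j}$. Convergence in this trivial case requires that $1-\sum_j\sigma_jz^{j+1}$ have no zero in $|z|\le1$. We then call the scheme *admissible* and define

$$
H(z)=\frac{\sum_j\tau_jz^{j+1}}{1-\sum_j\sigma_jz^{j+1}}=\sum_{j\ge1}h_jz^j .
$$

The coefficients $h_j$ decay geometrically, and $H(1)=1$. For a bounded two-sided sequence $Y$, write $(h*Y)(t)=\sum_{j\geq1}h_jY(t-j)$.

In an eigenmode of $I-DS(x^\star)$ with eigenvalue $\lambda$, the linearized scheme has the solution $z^{-k}$ whenever

$$
(1-\lambda)H(z)=1 .
\tag{2.3}
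$$

If $H'(1)\ne0$, the root near $1$ satisfies $z^{-1}=1-\lambda/H'(1)+O(\lambda^2)$. Thus the speedup is $\kappa=1/H'(1)$.

### 2.3. Two-state momentum

For $0<\theta<1$ and $\kappa>0$, consider

$$
x_{k+1}=S(x_k)+w_k,\qquad w_{k+1}=\theta w_k-\eta\,g(x_{k+1}),\qquad \eta=(\kappa-1)(1-\theta),
\tag{2.4}
$$

with arbitrary $(x_0,w_0)$. Eliminating $w$ gives

$$
x_{k+1}=ux_k+(1+\eta)S(x_k)-\theta S(x_{k-1}),\qquad u=\theta-\eta=1-\kappa(1-\theta).
$$

This scheme is admissible exactly when $u>-1$. In that case

$$
1-H(z)=\frac{(1-z)(1-\theta z)}{1-uz},\qquad h_1=1+\eta,\qquad h_j=-\eta(1-u)u^{j-2}\quad(j\ge2),
\tag{2.5}
$$

so its speedup is indeed $\kappa$.

The choice $\eta=\theta$ is Nesterov extrapolation,

$$
x_{k+1}=S(x_k)+\theta\big(S(x_k)-S(x_{k-1})\big),\qquad \kappa=\frac1{1-\theta}.
\tag{2.6}
$$

The substitution $w_k=\frac{\alpha}{1+\alpha}(y_k-S(x_k))$ turns (1.1) into (2.4) with

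$$
\theta=\frac1{(1+\alpha)^2},\qquad \eta=\frac{2-\alpha-\alpha^2}{(1+\alpha)^2},\qquad \kappa=\frac1\alpha=\frac1{\sqrt{2\gamma}} .
\tag{2.7}
$$

Both schemes are admissible.

## 3. Convergence up to speedup two

In this section we run (2.4) in $\mathbb R^m$, without normalization. Write $s_k=S(x_k)$ and $g_k=g(x_k)$, and define

$$
\Phi(w)=\langle b,e^w\rangle,\qquad Z_k=\Phi(w_k).
$$

Since $w_k=x_{k+1}-s_k$, formula (2.1) gives

$$
Z_k=\sum_{i,j}a_iK_{ij}e^{(x_{k+1})_j-\rho_i(x_k)}=\sum_ia_ie^{\rho_i(x_{k+1})-\rho_i(x_k)} .
\tag{3.1}
$$

Thus $Z_k$ is the total mass of the plan after the extrapolated column update and before the next row update. It equals one for plain Sinkhorn. Our Lyapunov function is a moving average of $Z_k$.

### 3.1. A mass inequality over several steps

For $1\le r\le k$, put

$$
\ell_{k,r}=g_{k-r}+\frac{s_k-s_{k-r}}r .
$$

**Lemma 3.1 (Mass inequality).** *For $1\le r\le k$,*

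$$
\Phi(\ell_{k,r})\le\frac1r\sum_{i=1}^rZ_{k-i}.
$$

*Proof.* Let $P=P(x_{k-r})$, $c=c(x_{k-r})$, and $\Delta=\rho(x_k)-\rho(x_{k-r})$. By (2.1),

$$
e^{-(s_k-s_{k-r})_j}=\sum_i\frac{P_{ij}}{c_j}e^{-\Delta_i}.
$$

Apply Jensen's inequality to $t\mapsto t^{-1/r}$, multiply by $c_j$, and sum over $j$. Since $c=be^{g_{k-r}}$, this gives $\Phi(\ell_{k,r})\le\sum_ia_ie^{\Delta_i/r}$. Now $\Delta_i/r$ is the mean of $r$ consecutive increments of $\rho_i$. Convexity of the exponential and (3.1) finish the proof. ∎

The case $r=1$ is a data-processing inequality. We use all lags together to reach the exact threshold.

### 3.2. Lyapunov estimate

Assume $1<\kappa\le2$, or equivalently $0<\eta\le1-\theta$. Define

$$
\pi_{k,r}=\eta(1-\theta)\,r\theta^{r-1}\quad(1\le r<k),\qquad \pi_{k,k}=\eta k\theta^{k-1}.
$$

These weights satisfy

$$
\sum_{r=i}^k\frac{\pi_{k,r}}r=\eta\theta^{i-1},\qquad 1\le i\le k.
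\tag{3.2}
$$

Set $\zeta=(1-\theta)w_0+\eta g_0$ and $\bar w_k=w_k+k\theta^{k-1}\zeta$.

**Lemma 3.2 (Convex representation).** *For $k\ge1$,*

$$
\bar w_k=\sum_{r=1}^k\pi_{k,r}\ell_{k,r}+(1-\theta-\eta)\sum_{i=1}^k\theta^{i-1}w_{k-i}+\theta^kw_0 ,
\tag{3.3}
$$

*and the right side is a convex combination.*

*Proof.* The weights are nonnegative because $\kappa\le2$. Summing (3.2) over $i$ gives $\sum_r\pi_{k,r}=\eta\sum_{i=1}^k\theta^{i-1}$, so the weights add up to one.

We have $s_k-s_{k-r}=\sum_{i=1}^r(w_{k-i}-g_{k-i+1})$. By (3.2), the right side of (3.3) therefore equals

$$
\sum_{r=1}^k\pi_{k,r}g_{k-r}+(1-\theta)\sum_{i=1}^k\theta^{i-1}w_{k-i}+\Big[\theta^kw_0-\eta\sum_{i=1}^k\theta^{i-1}g_{k-i+1}\Big].
$$

The bracket is $w_k$. Substituting $w_{k-i}=\theta^{k-i}w_0-\eta\sum_{r=i}^{k-1}\theta^{r-i}g_{k-r}$ turns the middle term into

$$
(1-\theta)k\theta^{k-1}w_0-\sum_{r=1}^{k-1}\pi_{k,r}g_{k-r}.
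$$

The first two terms thus add up to $k\theta^{k-1}\zeta$. ∎

Define $E_0=Z_0$ and $E_k=\theta E_{k-1}+(1-\theta)Z_k$. Let $D_\Phi$ be the Bregman divergence of $\Phi$.

**Lemma 3.3 (Lyapunov estimate).** *With $\epsilon_k=k\theta^{k-1}\|\zeta\|_\infty$,*

$$
E_k+\eta(1-\theta)^2D_\Phi(\ell_{k,1},\bar w_k)\le e^{\epsilon_k}E_{k-1},\qquad k\ge1.
\tag{3.4}
$$

*In particular, $E_k$ is nonincreasing if $w_0=-(\kappa-1)g_0$.*

*Proof.* Average $\Phi$ over the points in (3.3), with the weights given there. By Lemma 3.1 and (3.2), this average is at most

$$
(1-\theta)\sum_{i=1}^k\theta^{i-1}Z_{k-i}+\theta^kZ_0=E_{k-1}.
$$

The average also equals $\Phi(\bar w_k)$ plus the average of $D_\Phi(\cdot,\bar w_k)$. Keep only the divergence at $\ell_{k,1}$, whose weight is at least $\eta(1-\theta)$. Since $\Phi(\bar w_k)\ge e^{-\epsilon_k}Z_k$, we obtain

$$
Z_k+\eta(1-\theta)D_\Phi(\ell_{k,1},\bar w_k)\le e^{\epsilon_k}E_{k-1}.
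$$

Multiply by $1-\theta$ and add $\theta E_{k-1}$. ∎

### 3.3. Global convergence

**Theorem 3.4 (Convergence without a safeguard).** *If $0<\theta<1$ and $0<\kappa\le2$, then (2.4) is universally convergent.*

*Proof.* Suppose first that $\kappa\le1$. By (2.5), the $h_j$ are nonnegative and sum to one. Let $q<1$ be the contraction constant of $S$, and let $e_k=\|x_k-x^\star\|_{\rm osc}$. Solving the linear part of the recurrence gives

$$
e_k\le q\sum_{j=1}^kh_je_{k-j}+o(1).
$$

Hence $e_k$ is bounded and $\limsup e_k\le q\limsup e_k$, so $e_k\to0$.

Now let $1<\kappa\le2$. Since $\sum_k\epsilon_k<\infty$, (3.4) shows that $E_k$ is bounded and that $\sum_kD_\Phi(\ell_{k,1},\bar w_k)<\infty$. In particular, $w_k$ is bounded above. The inequality $g_k\le-\log b$ and (2.4) bound it below. Therefore $g_k=(\theta w_{k-1}-w_k)/\eta$ is bounded, and so is $\ell_{k,1}=g_{k-1}+w_{k-1}-g_k$.

The function $\Phi$ is strongly convex on bounded sets. It follows that $\ell_{k,1}-w_k\to0$, that is,

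$$
(g_k+w_k)-(g_{k-1}+w_{k-1})\to0 .
\tag{3.5}
$$

Put $\delta_k=w_k-w_{k-1}$. Since $\eta(g_k+w_k)=\theta w_{k-1}-(1-\eta)w_k$, we obtain

$$
(1-\eta)\delta_k-\theta\delta_{k-1}\to0.
$$

If $\kappa<2$, then $\theta<1-\eta$, and so $\delta_k\to0$. If $\kappa=2$, then $\delta_k-\delta_{k-1}\to0$. In that case $w_{k+L}-w_k=L\delta_k+o(1)$ for every fixed $L$, and boundedness of $w_k$ again gives $\delta_k\to0$.

By (3.5), $g_{k+1}-g_k\to0$. By (2.4), $w_k=-(\kappa-1)g_{k+1}+o(1)$. Thus

$$
x_{k+1}-x_k=w_k-g_k=-\kappa g_{k+1}+o(1).
$$

Pinsker's inequality gives $\langle c-b,\log(c/b)\rangle\ge\|c-b\|_1^2$. Since $f$ is convex and $\|\nabla f\|_1\le2$,

$$
f(x_{k+1})-f(x_k)\le\langle\nabla f(x_{k+1}),x_{k+1}-x_k\rangle\le-\kappa\|\nabla f(x_{k+1})\|_1^2+o(1).
$$

Fix $\delta>0$. By convexity and coercivity, $\|\nabla f\|_1$ is bounded away from zero on $\{f\ge f(x^\star)+\delta\}$. Hence there is $\delta'>0$ such that, for all large $k$,

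$$
f(x_{k+1})\le\max\{f(x^\star)+\delta,\ f(x_k)-\delta'\}.
$$

It follows that $\limsup f(x_k)\le f(x^\star)+\delta$. As $\delta$ is arbitrary, $x_k\to x^\star$. ∎

## 4. Cycles beyond speedup two

A periodic orbit is *attracting* if its linearized period map has spectral radius less than one. Such an orbit attracts an open set of initial data and survives small changes of the instance.

The reflection $x_{k+1}=2S(x_k)-x_k$ has transfer function $2z/(1+z)$. The next theorem shows that no universally convergent scheme exceeds this function anywhere on $(0,1)$.

**Theorem 4.1 (Attracting cycles).** *Suppose that (2.2) is admissible and that*

$$
H(z)>\frac{2z}{1+z}\qquad\text{for some }z\in(0,1).
\tag{4.1}
$$

*For every $\delta_0>0$, there is an instance with uniform marginals and $\mu_\star>1-\delta_0$ on which the scheme has an attracting periodic orbit. At every point of this orbit, $\|c(x_k)-b\|_1>2-\delta_0$.*

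Both sides of (4.1) equal one at $z=1$, where the right side has derivative $1/2$. Hence (4.1) holds whenever $H'(1)<1/2$, and in particular whenever $\kappa>2$.

### 4.1. The max-plus Sinkhorn map

Given a matrix $W$, row levels $A_i$, and column levels $B_l$, define

$$
M_i(x)=\max_l(W_{il}+x_l),\qquad T_l(x)=\min_i\big(B_l-A_i-W_{il}+M_i(x)\big).
\tag{4.2}
$$

We call the $i$th term of the minimum the *offer* of row $i$ to column $l$. Associate with these data the instances

$$
C=-W,\qquad a_i\propto\big\lceil e^{(A_i-\min A)/\varepsilon}\big\rceil,\qquad b_l\propto e^{B_l/\varepsilon}.
\tag{4.3}
$$

Neither adding a constant to $C$ nor splitting a row into identical copies changes $S$. We may therefore take $C\ge0$ and $a$ uniform.

Put $T^\varepsilon(x)=\varepsilon S(x/\varepsilon)$. The usual bound for log-sum-exp gives

$$
T^\varepsilon(x)=T(x)+O(\varepsilon)\quad\text{modulo constants, uniformly in }x.
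\tag{4.4}
$$

**Lemma 4.2 (Lifting a cycle).** *Let the scheme be admissible. Let $X_t,Y_t$ be $N$-periodic vector sequences with $X=h*Y$ and $T(X_t)=Y_t$ modulo constants. Suppose that for each $t$ there is a column $l_t$ with the following property: if row $i$ makes a minimal offer to some column at $X_t$, then $l_t$ is the unique maximizer in $M_i(X_t)$.*

*Then, for small $\varepsilon$, the scheme on (4.3) has an attracting periodic orbit $x_t=(X_t+O(\varepsilon))/\varepsilon$. Along it, $DS\to0$ on the quotient as $\varepsilon\to0$.*

*Proof.* By (2.1),

$$
(DT^\varepsilon)_{ll'}=\sum_i\frac{P_{il}}{c_l}\,\frac{P_{il'}}{a_i}.
$$

The finitely many strict inequalities at $X_t$ persist, with a margin, on a small closed ball around $X_t$. Uniformly on this ball, the first factor concentrates on the rows whose offers to $l$ are minimal at $X_t$. For these rows, the second factor concentrates on $l'=l_t$. Thus $DT^\varepsilon\to\mathbf 1e_{l_t}^\top$, which is zero on the quotient.

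Consider, on small $N$-periodic sequences $e$ in the quotient, the map

$$
e\mapsto h*\big(T^\varepsilon(X+e)-Y\big).
$$

Its Lipschitz constant tends to zero, and its value at $0$ is $O(\varepsilon)$ by (4.4). It therefore has a fixed point $e=O(\varepsilon)$, and $(X+e)/\varepsilon$ solves (2.2).

As $\varepsilon\to0$, the linearized period map tends to that of $e_{k+1}=\sum_j\sigma_je_{k-j}$. Admissibility makes its spectral radius less than one. ∎

### 4.2. A $3\times3$ example

Far from the threshold, a very small instance suffices. Take uniform marginals and

$$
C=\begin{pmatrix}0&2&1\\1&0&2\\2&1&0\end{pmatrix},\qquad C_{il}=[i-l],
$$

where $[r]\in\{0,1,2\}$ is the residue modulo $3$. Here $W=-C$ and $A=B=0$. Subadditivity of $[\cdot]$ gives $\max_i(W_{il}-W_{it})=[l-t]$.

Set $(Y_t)_l=-[l-t]$ and $X=h*Y$, and let $\bar h_r=\sum_{j\equiv r}h_j$. Then

$$
(X_t)_t-(X_t)_{t+1}=1-3\bar h_2,\qquad (X_t)_t-(X_t)_{t+2}=3\bar h_0-1 .
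$$

If $\bar h_2<0$ and $\bar h_0>1$, these differences exceed $1$ and $2$, respectively. Column $t$ is then the unique maximizer in every $M_i(X_t)$. Consequently $T(X_t)=Y_t$ modulo constants, and Lemma 4.2 applies.

For (1.1), formula (2.5) gives $\bar h_2=-\eta/(1+u+u^2)$ and $\bar h_0=u\bar h_2$. If $\alpha\le1/6$, then $\eta\ge65/49$ and $-1<u\le-29/49$, whence $\bar h_0\ge1885/1821>1$. So for each $\gamma\le1/72$ and all sufficiently small $\varepsilon$, iteration (1.1) has an attracting $3$-cycle on this instance.

### 4.3. A travelling wave

To reach the threshold, we place many columns on a ring. Each Sinkhorn potential rises along an exponential curve, stops abruptly, and slowly returns. Momentum carries the iterate past the stopping value. Condition (4.1) makes this overshoot large enough to drive the rise of the following columns.

**Proposition 4.3 (Max-plus wave).** *Let the scheme be admissible and satisfy (4.1). There is an integer $p\ge1$ such that the following holds for all large $N$. There are $N$-periodic scalar sequences $Y$ and $X=h*Y$, and data $(W,A)$ with columns indexed by $\mathbb Z/N\mathbb Z$, with these properties, where $X_t=(X(t-l))_l$ and $Y_t=(Y(t-l))_l$.*

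1. *At each time $t$, each row $i$ is either **active** or **inactive**. Active means that $M_i(X_t)=A_i$, that this maximum is attained only at $l=t-p$, and that $W_{il}+(Y_t)_l\le0$ for all $l$. Inactive means that*
$$
W_{il}+(Y_t)_l<M_i(X_t)-A_i\quad\text{for all }l. \tag{4.5}
$$
2. *For each $(t,l)$, some active row has $W_{il}+(Y_t)_l=0$.*
3. *The collection of rows, with their levels, is invariant under cyclic shifts. The unique row of highest level is the zero row. The sequence $X-Y$ attains its maximum only at $t\equiv p$.*

*Proof.* **Step 1: a profile on the line.** Fix $z$ satisfying (4.1), and write $H=H(z)$. Define

$$
\bar Y(t)=\begin{cases}z^{-t}-1,&t\le0,\\0,&t\ge0,\end{cases}\qquad \bar X=h*\bar Y,\qquad \bar\Gamma=\bar X-\bar Y .
$$

Then

$$
\bar X(t)=Hz^{-t}-1\quad(t\le1),\qquad \bar\Gamma(t)=\sum_{i\ge1}h_{t+i}(z^i-1)\quad(t\ge1).
$$

For $t\le0$, we have $\bar\Gamma(t)\le\max\{0,H-1\}<H/z-1=\bar\Gamma(1)$. Also $\bar\Gamma(t)\to0$ as $|t|\to\infty$. Hence $\bar\Gamma$ has a positive maximum, attained only at positive times.

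We can arrange that the maximizer is unique. For $1\le t<t'$, the values $\bar\Gamma(t)$ and $\bar\Gamma(t')$ are analytic in $z$. If they agree identically, then $h_{t+i}=h_{t'+i}$ for all $i\ge1$, and since $h_j\to0$ both functions vanish. Thus positive ties occur for only countably many $z$. Condition (4.1) is open, so we may avoid these values. Call the maximizer $p$.

There is now a $\delta>0$ such that, for all $t\ne p$ and $r\ge1$,

$$
\begin{aligned}
\bar\Gamma(p)-\bar\Gamma(t)&\ge5\delta,\\
\bar X(1)-\bar\Gamma(-r)-(1-z^r)/r&\ge5\delta,\\
\bar X(1)-\bar X(1-r)-(1-z^r)&\ge5\delta .
\end{aligned}
\tag{4.6}
$$

The first bound follows from the choice of $p$. The third left side equals $(H/z-1)(1-z^r)$. For the second, write

$$
\bar X(1)-\bar\Gamma(-r)=\frac{1-z}{1+z}(1+z^r)+\Big(H-\frac{2z}{1+z}\Big)(z^{-1}-z^r).
$$

The first term is at least $(1-z^r)/r$: with $z=e^{-2v}$, this is the inequality $\tanh(rv)\le r\tanh v$. By (4.1), the second term has a positive lower bound independent of $r$.

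**Step 2: closing the ring.** Fix an integer $R\ge p/\delta$. Define

$$
\varphi(r)=1-z^r-\frac rN(1-z^N),\qquad 0\le r\le N,
$$

and extend it periodically. On $[0,N]$ it is concave, takes values in $[0,1]$, and vanishes at both ends. Set $Y(t)=-\varphi(-t)$ for $t\not\equiv p$, and $Y(t)=0$ for $t\equiv p$. Let

$$
X=h*Y,\qquad \Gamma=X-Y,\qquad G=X(p)=\Gamma(p).
$$

As $N\to\infty$, we have $Y(t)=\bar Y(t)-t/N+o(1)$ uniformly for $|t|\le3N/4$. Since $|Y|\le1$ and $h_j$ decays geometrically,

$$
X(t)=\bar X(t)-t/N+o(1),\qquad \Gamma(t)=\bar\Gamma(t)+o(1),
$$

uniformly for $|t|\le N/2$. For large $N$, we therefore have $N/2\ge R+p$, $\varphi(-p)<\delta$, and, by (4.6),

$$
\Gamma(t)\le G-4\delta\qquad(t\not\equiv p),\tag{4.7}
$$

$$
X(1)-\Gamma(-r)-\varphi(r)/r\ge4\delta\qquad(1\le r\le R),\tag{4.8}
$$

$$
X(1)-X(1-t)-\varphi(t)\ge4\delta\qquad(1\le t\le N/2).\tag{4.9}
$$

**Step 3: the rows.** Include the zero row, with level $G$. By (4.7) and $Y\le0$, it is active at every time $t$. It gives the equality in property 2 at $l=t-p$.

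For each $r\in\{1,\dots,N\}$ with $r\ne N-p$, we construct a row that is active at time $0$ and gives equality at $l=r$. Let

$$
\psi(l)=\min\{l\varphi(r)/r,\ \varphi(l)\},\qquad 0\le l\le N,
$$

extended periodically. Then $0\le\psi\le\varphi$ and $\psi(r)=\varphi(r)$.

Moreover, $\psi(i+j)\le\psi(i)+\psi(j)$ for all integers $i,j$. For $i,j\in[0,N]$ with $i+j\le N$, this follows from concavity and $\psi(0)=0$. For $i+j>N$, apply the same fact to $\psi(N-\cdot)$.

Give the row the level

$$
A=\begin{cases}\Gamma(-r)+\delta,&r\le R,\\ G-2\delta,&r>R.\end{cases}
$$

In both cases (4.7) gives $\Gamma(-r)+\delta\le A\le G-2\delta$. The entries of the row are

$$
W_l=\min\{\psi(l),\ A-\delta-X(-l)\}\quad(l\not\equiv-p),\qquad W_{-p}=A-G .
$$

Note that $W_l\le\psi(l)$ for every $l$. Write $M(t)=\max_l(W_l+X(t-l))$.

By construction, $M(0)=A$, and this maximum is attained only at $l=-p$. For $l\not\equiv-p$, we have $W_l+Y(-l)\le\psi(l)-\varphi(l)\le0$. At $l=-p$ this sum is $A-G<0$. Equality holds at $l=r$, because

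$$
A-\delta-X(-r)=A-\delta-\Gamma(-r)+\varphi(r)\ge\psi(r).
$$

**Step 4: inactivity at other times.** Let $1\le t<N$. Subadditivity and $\varphi(-p)<\delta$ give

$$
W_l+Y(t-l)<\psi(l)-\psi(l-t)+\delta\le\psi(t)+\delta .
$$

To prove (4.5), it therefore suffices to show that $M(t)-A-\psi(t)\ge\delta$. Testing a column $l=t-q\not\equiv-p$ gives

$$
M(t)-A-\psi(t)\ge\min\big\{X(q)-A-\psi(t)+\psi(t-q),\ \ X(q)-X(q-t)-\delta-\psi(t)\big\}.
\tag{4.10}
$$

If $r\le R$ and $t\le N/2$, take $q=1$. All increments of $\psi$ are at most $\varphi(r)/r$. By (4.8) and (4.9), both terms in (4.10) are at least $3\delta$.

Otherwise take $q=p$. The increments of $\psi$ between $t-p$ and $t$ are then at most $1/R$. For $r>R$, this follows from $\varphi(r)/r\le1/R$. For $t>N/2$, it follows from concavity, $t-p\ge R$, and $\psi(R)\le1$. Thus $\psi(t)-\psi(t-p)\le\delta$, and the first term in (4.10) is at least $G-A-\delta\ge\delta$. By (4.7),

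$$
X(p-t)=\Gamma(p-t)-\varphi(t-p)\le G-4\delta-\psi(t-p),
$$

so the second term is at least $2\delta$.

Finally, include all $N$ cyclic shifts of each of these rows, at the same level. The shift by $t_0$ is active at time $t_0$ and gives equality at $l=t_0+r$. This proves properties 1–3. ∎

*Proof of Theorem 4.1.* Take $B=0$. Properties 1 and 2 give $T(X_t)=Y_t$, and they show that only active rows make minimal offers. Lemma 4.2, with $l_t=t-p$, provides an attracting orbit. Along it,

$$
c_l(x_t)\propto\exp\big((\Gamma(t-l)+O(\varepsilon))/\varepsilon\big).
$$

Hence $c(x_t)$ concentrates on column $t-p$, and $\|c(x_t)-b\|_1\to2-2/N$ as $\varepsilon\to0$.

Cyclic symmetry gives $x^\star=0$. The mass $a_0$ of the zero row tends to one. Every row contributes a positive semidefinite term to the Hessian, so

$$
\nabla^2f(0)\succeq a_0\big(\operatorname{diag}(b)-bb^\top\big).
$$

Thus $\mu_\star\ge a_0$. Choose $N$ large, then $\varepsilon$ small, and split rows to make $a$ uniform. ∎

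### 4.4. Consequences

**Corollary 4.4 (Exact thresholds).** *The largest speedup of a universally convergent linear multistep scheme is exactly $2$. The family (2.4) is universally convergent if and only if $\kappa\le2$. In particular:*

- *iteration (1.1) is universally convergent if and only if $\gamma\ge1/8$;*
- *iteration (2.6) is universally convergent if and only if $\theta\le1/2$.*

*Proof.* A universally convergent scheme is admissible, so Theorem 4.1 forces $H'(1)\ge1/2$. Theorem 3.4 gives the converse for (2.4), including $\kappa=2$. The special cases follow from (2.6) and (2.7). ∎

The speedup describes the limit $\lambda\to0$ for fixed coefficients. Tuning the coefficients to the conditioning does not remove the barrier. Let $\nu(\lambda)$ be the spectral radius of the linearized scheme in a mode with eigenvalue $\lambda$. Every $\lambda\in(0,1]$ occurs as $\mu_\star$ for a $2\times2$ instance, with uniform marginals and

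$$
K=\begin{pmatrix}1&t\\t&1\end{pmatrix},\qquad 1-\lambda=\Big(\frac{1-t}{1+t}\Big)^2.
\tag{4.11}
$$

**Corollary 4.5 (No square-root rate).** *For every universally convergent scheme (2.2) and every $0<\mu<1/4$,*

$$
\max_{\mu\le\lambda\le1}\nu(\lambda)>1-4\mu .
$$

*Proof.* Suppose that the maximum is at most $\nu_0=1-4\mu$. The case $\lambda=1$ shows that $H$ is analytic in $|z|<1/\nu_0$. By (2.3), it omits the ray $[1/(1-\mu),\infty)$ there. Hence $F=\sqrt{(1-\mu)^{-1}-H}$ maps this disc into the right half-plane.

The Schwarz–Pick lemma gives $|F'(1)|\le2F(1)\nu_0/(1-\nu_0^2)$. Therefore

$$
|H'(1)|\le\frac{4\mu}{1-\mu}\cdot\frac{\nu_0}{1-\nu_0^2}=\frac{1-4\mu}{2(1-\mu)(1-2\mu)}<\frac12 ,
$$

which contradicts $H'(1)\ge1/2$. ∎

**Remark 4.6 (Exact tuning).** For each $\gamma<1/8$, iteration (1.1) also has an attracting cycle on an instance with $\mu_\star=\gamma$. Take the tensor product of the instance in Theorem 4.1, chosen with $\mu_\star>\gamma$, and the instance (4.11) with $\lambda=\gamma$. The cycle lifts to potentials that are constant in the second factor.

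At such potentials, the Jacobian (2.1) is a tensor product. At the solution this gives $\mu_\star=\gamma$. Along the cycle, the Jacobian is block triangular on the quotient, with diagonal blocks $J_t$, $(1-\gamma)J_t$, and $1-\gamma$. Here $J_t$ is the quotient Jacobian along the original orbit. The first two blocks give stable recurrences because $J_t\to0$ as $\varepsilon\to0$. The third gives the linearization of (1.1) at $\lambda=\gamma$, whose spectral radius is at most $(1+\sqrt{2\gamma})^{-1}$ by [3, Theorem 4.2].

In practice one starts at $x_0=0$ without momentum, and the coefficients may vary. Consider

$$
x_{k+1}=\sum_{j=0}^{\min(k,d)}\big(\sigma_{j,k}x_{k-j}+\tau_{j,k}S(x_{k-j})\big),\qquad k\ge0,
\tag{4.12}
$$

where, for every $k$, the coefficients sum to one and $\tau_{0,k}\ne0$.

**Theorem 4.7 (Cold start).** *Suppose that the coefficients in (4.12) converge to those of an admissible scheme satisfying (4.1). Then there is an instance on which (4.12), started at $x_0=0$, does not converge.*

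Appendix A contains the proof. The theorem covers (1.1) with $\gamma<1/8$ and $y_0=x_0$. It also covers (2.6) with $\theta_k=k/(k+3)$, whose limit has $H(z)=2z-z^2$. It is weaker than Theorem 4.1 in that the oscillating columns carry only a small part of the mass.

## 5. Conclusion

Fixed linear extrapolation of the Sinkhorn map can double the decay rate of slow modes while converging on every instance, and it can do no more. For Acc-Sinkhorn at a fixed parameter, convergence needs no descent test when $\gamma\ge1/8$. For every smaller $\gamma$, convergence can fail without it, even when $\gamma=\mu_\star$.

These are worst-case statements, and we do not claim that the divergent runs in [3] follow our cycles. The results do not cover adaptive coefficients, extrapolation of both potentials, or the schedule $\gamma\to0$, whose limiting scheme is not admissible. We do not know whether prescribed coefficients that fail to converge, such as periodic long steps, can pass the factor two.

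## Appendix A. Proof of the cold-start theorem

We attach a clock to the wave of Proposition 4.3. The clock imposes the desired Sinkhorn outputs until the wave can sustain itself.

Replace $S(x_k)$ in (4.12) by a prescribed input sequence, and call the resulting sequence the *response*. The companion matrices converge to a matrix of spectral radius less than one, which has two consequences.

- There is an $L\geq1$ such that changing the inputs before time $k$ by at most $\delta$ changes the response at time $k$ by at most $L\delta$.
- If the input is asymptotic to a periodic sequence $Y$, the response is asymptotic to $h*Y$.

All norms below are maximum norms.

### A.1. The ring

Take the data of Proposition 4.3. Choose a new $\delta>0$ such that every inequality (4.5) has slack at least $2\delta$. Define

$$
F_l(x)=\min_i\big[\max\{0,\ M_i(x)-A_i-\delta\}-W_{il}\big].
$$

If $\|x-X_k\|\le\delta$, active rows contribute $-W_{il}$, and inactive rows contribute at least $(Y_k)_l$. Hence $F(x)=Y_k$.

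Let $\hat x_k$ be the response to the input $Y_k$, with initial value $0$. Fix $k_0\ge1$ such that $\|\hat x_k-X_k\|\le\delta/2$ for $k\ge k_0$.

### A.2. The clock

Let $D>0$. Let $\chi^1$ be the response to the zero input, and let $\chi^{j+1}$ be the response to $\chi^j$, all with initial value $D$. Since $\tau_{0,k}\ne0$, induction on $j$ gives

$$
\chi^j_k=D\quad(k<j),\qquad \chi^j_j\ne D,\qquad \lim_{k\to\infty}\chi^j_k=0 .
$$

Choose $J\ge k_0$ such that $|\chi^{k_0}_k|\le D/2$ for $k>J$. Let $\chi_k\in\mathbb R^{2J}$ consist of two chains, $(\chi^1_k,\dots,\chi^J_k)$ and its negative. There is a $c_0>0$ such that

$$
\|\chi_k-\chi_{k'}\|\ge c_0D\qquad(k<k_0,\ k'\ne k).
\tag{A.1}
$$

Indeed, coordinate $\max(k,k')$ separates the two states if $k'\le J$, and coordinate $k_0$ separates them otherwise. By linearity, $J$ and $c_0$ do not depend on $D$.

For $\chi\in\mathbb R^{2J}$, let $\omega_k(\chi)$ be the largest coordinate of $\chi-\chi_k$, minus one. Thus $\omega_k(\chi_{k'})=\|\chi_{k'}-\chi_k\|-1$. Choose a finite set $I\subset\{k\ge k_0\}$ such that every $\chi_{k'}$ with $k'\ge k_0$ is within $1/2$ of some $\chi_k$ with $k\in I$.

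Define $\tilde F_l(x,\chi)$ as the minimum of all the terms

$$
\max\{0,\omega_k(\chi)\}+(Y_k)_l\qquad(k<k_0),
\tag{A.2}
$$

$$
\max\{0,\ M_i(x)-A_i-\delta,\ \omega_k(\chi)\}-W_{il}\qquad(k\in I,\ i\text{ any row}).
\tag{A.3}
$$

For large $D$ and every $k\ge0$,

$$
\tilde F(x,\chi)=Y_k\quad\text{whenever}\quad\|x-\hat x_k\|\le\delta/2,\quad\|\chi-\chi_k\|\le1/2 .
\tag{A.4}
$$

For $k<k_0$, the $k$th term of (A.2) equals $(Y_k)_l$, and all other terms are large by (A.1). For $k\ge k_0$, the terms (A.2) are large, and some $k'\in I$ has $\omega_{k'}(\chi)\le0$. The minimum is then $F_l(x)=(Y_k)_l$. Fix such a $D$.

### A.3. Realization by a transport problem

Let $Q$ exceed by at least one the absolute value of every coordinate of every $(\hat x_k,\chi_k)$. We build data (4.2) whose columns are the ring, the clock, and one extra column $*$. We normalize the potential of $*$ to zero.

For a large parameter $\Lambda$, give the ring columns level $0$. Give the $j$th column of each chain the level $B_j=2(J+1-j)\Lambda$, and set $B_*=2(J+1)\Lambda$. Every row has entry $0$ in column $*$, and all unspecified entries equal $-\Lambda^2$. There are four kinds of rows.

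1. One row has level $B_*$ and no further specified entries. It offers $0$ to column $*$.
2. For the $j$th column of each chain, there is a row of level $B_j+\Lambda$. If $j=1$, it has entry $-\Lambda$ in that column and offers it $0$. If $j>1$, it has entries $Q$ and $Q-\Lambda$ in columns $j-1$ and $j$, and it offers column $j$ the potential of column $j-1$.
3. For each $k<k_0$, there is a row of level $\Lambda$. Its clock entries are $-\chi_k-\mathbf 1$, and its ring entries are $-\Lambda-(Y_k)_l$. Its offers to the ring are (A.2).
4. For each original row $i$ and each $k\in I$, there is a row of level $A_i+\delta$. Its clock entries are $-\chi_k-\mathbf 1$, and its ring entries are $W_{il}-A_i-\delta$. Its offers to the ring are (A.3).

These offers follow by substitution in (4.2), for large $\Lambda$, throughout the box of radius $Q$. Every other offer tends to $+\infty$ with $\Lambda$, uniformly on the box. Fix $\Lambda$ large. On the box, $T$ then returns $0$ in column $*$ and $\tilde F$ on the ring, and it acts on each chain by

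$$
(\chi^1,\dots,\chi^J)\mapsto(0,\chi^1,\dots,\chi^{J-1}).
$$

By (4.4), the normalized map $T^\varepsilon$ differs from $T$ on the box by at most $C_0\varepsilon$, for some constant $C_0$. Run (4.12) with $T^\varepsilon$ from $v_0=(\hat x_0,\chi_0,0)$. For small $\varepsilon$, induction on $k$, using (A.4), gives two bounds valid for all time:

- the $j$th coordinate of each chain is within $C_0\varepsilon(L+\dots+L^j)$ of its value in $\chi_k$;
- the ring coordinates are within $C_0L\varepsilon$ of $\hat x_k$.

These bounds keep the iterates in the box and in the neighborhoods required by (A.4), which closes the induction. The sequence $\hat x_k$ is asymptotic to the nonconstant periodic sequence $X_k$. Hence the iterates do not converge when $\varepsilon$ is small.

Finally, replacing $C_{il}$ by $C_{il}-(v_0)_l$ translates the whole iteration and moves its initial point to $0$. ∎

## References

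1. J. M. Aguirre and D. M. Ostrovskii, *Entropy-smooth convex optimization cannot be accelerated*, arXiv:2607.27476, 2026.
2. F. Alvarez and H. Attouch, *An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping*, Set-Valued Anal., 9 (2001), pp. 3–11.
3. L. Chen and Z. Xu, *Accelerating Sinkhorn for entropy-regularized optimal transport*, arXiv:2605.30267, 2026.
4. S. J. K. Chin and M. Schiffer, *Annealed Sinkhorn with momentum: Certified unregularized optimal transport in linear memory*, arXiv:2609.33814, 2026.
5. M. Cuturi, *Sinkhorn distances: Lightspeed computation of optimal transport*, in Advances in Neural Information Processing Systems 26, 2013.
6. R.-A. Dragomir, A. B. Taylor, A. d'Aspremont, and J. Bolte, *Optimal complexity and certification of Bregman first-order methods*, Math. Program., 194 (2022), pp. 41–83.
7. J. Franklin and J. Lorenz, *On the scaling of multidimensional matrices*, Linear Algebra Appl., 114–115 (1989), pp. 717–735.
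8. W. Gao, Z. Qu, Y. Ye, and M. Udell, *Tight nonasymptotic local convergence of Sinkhorn–Knopp*, arXiv:2608.11760, 2026.
9. B. Goujaud, A. Taylor, and A. Dieuleveut, *Provable non-accelerations of the heavy-ball method*, arXiv:2307.11291, 2023.
10. V. Goyal and J. Grand-Clément, *A first-order approach to accelerated value iteration*, Oper. Res., 71 (2023), pp. 517–535.
11. P. A. Knight, *The Sinkhorn–Knopp algorithm: Convergence and applications*, SIAM J. Matrix Anal. Appl., 30 (2008), pp. 261–275.
12. F. Léger, *A gradient descent perspective on Sinkhorn*, Appl. Math. Optim., 84 (2021), pp. 1843–1855.
13. T. Lehmann, M.-K. von Renesse, A. Sambale, and A. Uschmajew, *A note on overrelaxation in the Sinkhorn algorithm*, Optim. Lett., 16 (2022), pp. 2209–2220.
14. L. Lessard, B. Recht, and A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim., 26 (2016), pp. 57–95.
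15. P.-E. Maingé, *Convergence theorems for inertial KM-type algorithms*, J. Comput. Appl. Math., 219 (2008), pp. 223–236.
16. Y. Nesterov, *A method of solving a convex programming problem with convergence rate $O(1/k^2)$*, Soviet Math. Dokl., 27 (1983), pp. 372–376.
17. R. Sinkhorn, *A relationship between arbitrary positive matrices and doubly stochastic matrices*, Ann. Math. Statist., 35 (1964), pp. 876–879.
18. A. Thibault, L. Chizat, C. Dossal, and N. Papadakis, *Overrelaxed Sinkhorn–Knopp algorithm for regularized optimal transport*, Algorithms, 14 (2021), 143.
19. *When does BDRS converge? Counterexamples and convergence theorems for matrix scaling and optimal transport*, arXiv:2612.15340, 2026.
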